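# Beyond the Variance: Sharp Dimension Bounds for Radial Clipping at All Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Litvinov proved that every integrable random vector in a Hilbert space has a three-dimensional *realization*. This is a random vector with the same distribution of the norm, whose radial clipping has the same bias magnitude and energy (variance) at every threshold. We determine how far this theorem extends to other measures of dispersion.

Let $\psi$ be continuous and not of the form $\alpha+\beta t^2$. Apply it to the distance between the clipped vector and its own mean, and take the expectation. We prove that a realization which also preserves this quantity at $n$ prescribed thresholds needs exactly $n+3$ dimensions in the worst case. For some bounded random vector, no finite dimension works for all thresholds.

We then allow an error. For the central moment of order $q\ge4$ and vectors with a finite $p$th moment, $1\le p\le2$, the worst-case normalized error of the best realization in $\mathbb R^d$, uniformly over all thresholds, has exact order $d^{-5}$. The lower bound holds for every $q\ge1$ other than $2$. It persists when the distribution of the norm is left free and the bias and energy are only approximated to the same accuracy.

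## 1. Introduction

Radial clipping shortens every vector longer than a threshold $\tau$ to length $\tau$. For a random vector, its effect is usually summarized by the shift of the mean and the variance that remains. Litvinov [1, Theorem 4.5] showed that one random vector in $\mathbb R^3$ reproduces both quantities at all thresholds, whatever the dimension of the original space.

Moment inequalities and normal approximation for sums of clipped vectors also involve higher central moments. We ask how many dimensions are needed to reproduce these, either exactly or up to a given error.

### 1.1. Problem formulation

Let $H$ be a real Hilbert space and $X\in L^1(\Omega;H)$. Write $r=\|X\|$, $u=X/r$ (with $u=0$ if $X=0$), and $c_\tau=\min\{r,\tau\}$. The clipped vector is $C_\tau(X)=c_\tau u$. Put

$$
m_X(\tau)=\mathbb E[C_\tau(X)],\qquad \Delta_X(\tau)=\|C_\tau(X)-m_X(\tau)\|,
$$

$$
B_X(\tau)=\|m_X(\tau)-\mathbb EX\|,\qquad M_q(X,\tau)=\mathbb E[\Delta_X(\tau)^q].
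$$

Thus $B_X$ is the bias magnitude and $M_2$ is the energy. We have

$$
\Delta_X^2=c_\tau^2+\|m_X\|^2-2c_\tau\langle u,m_X\rangle,
\qquad M_2=\mathbb E[c_\tau^2]-\|m_X\|^2. \tag{1}
$$

We call $Z$ a *realization* of $X$ if $\|Z\|$ and $\|X\|$ have the same distribution, and the bias magnitudes and energies agree at every $\tau>0$. Given the first condition, the other two are equivalent to

$$
\|m_Z(\tau)\|=\|m_X(\tau)\|,\qquad
\|m_Z(\tau)-\mathbb EZ\|=\|m_X(\tau)-\mathbb EX\|. \tag{2}
$$

For a continuous $\psi\colon[0,\infty)\to\mathbb R$, we call $\mathbb E[\psi(\Delta_X(\tau))]$ the *$\psi$-energy*. Let $d_\psi(n)$ be the least $d$ such that, for every $X$ and any $n$ thresholds, some realization in $\mathbb R^d$ has the same $\psi$-energy as $X$ at those thresholds. We prove that

$$
d_\psi(n)=\begin{cases}3,&\psi(t)=\alpha+\beta t^2,\\ n+3,&\text{otherwise.}\end{cases}
$$

Among these measures of dispersion, therefore, only the variance and its affine functions admit a finite-dimensional realization theorem at all thresholds. The case $n=0$ also gives the necessity of dimension three, which was left open in [1].

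### 1.2. From exact to approximate realization

Since an exact match is impossible, we next measure the unavoidable error. As in [1], we normalize by a $p$th moment, $1\le p\le2$. For $d\ge3$, put

$$
\mathcal E_{p,q}(d)=\sup_X\ \inf_Z\ \sup_{\tau>0}
\frac{|M_q(Z,\tau)-M_q(X,\tau)|}{\tau^{q-p}\,\mathbb E\|X\|^p}.
$$

Here $0<\mathbb E\|X\|^p<\infty$, and $Z$ ranges over the realizations of $X$ in $\mathbb R^d$. For every $q\ge4$ we prove

$$
\boxed{\mathcal E_{p,q}(d)\asymp d^{-5},}
$$

with constants depending only on $q$. For example, accuracy $\varepsilon$ in the fourth central moment requires a dimension of order $\varepsilon^{-1/5}$ in the worst case.

### 1.3. Organization of the paper

Section 2 constructs realizations in dimension $n+3$, and Section 3 shows that this dimension is necessary. Section 4 proves both bounds on the approximation error. Sections 5–7 discuss related work, verification and limitations.

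We write $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$. Constants implicit in $O(\cdot)$ and $\lesssim$ depend only on $q$.

## 2. Realization in dimension $n+3$

We first put the vertex construction of [1] in a form that admits arbitrary weights and keeps the new vector coupled with the old one. Both features are needed in Section 4.

### 2.1. A folding lemma

**Lemma 2.1 (Folding).** *Let $r\ge0$ be a random variable, let $\xi$ be a random vector in $H$ with $\|\xi\|\le1$, and let $\lambda\in L^1(\Omega;\mathbb R^\ell)$. On an extension of $\Omega$ there is a random vector $\eta\in\mathbb R^\ell$ with $\|\eta\|=\|\xi\|$ such that, for every $t\in\mathbb R$, the families*

$$
\big(\mathbb E[\lambda_i\xi;\,r>t]\big)_{i\le\ell}
\qquad\text{and}\qquad
\big(\mathbb E[\lambda_i\eta;\,r>t]\big)_{i\le\ell}
$$

*have the same Gram matrix.*

*Proof.* *1. One step.* Let $S\colon\mathbb R^\ell\to H$ and $\widetilde S\colon\mathbb R^\ell\to\mathbb R^\ell$ be linear maps with $\|Sx\|=\|\widetilde Sx\|$ for all $x$. For fixed $a\in\mathbb R^\ell$ and $\xi\in H$, we find $v\in\mathbb R^\ell$ such that $\|v\|\le\|\xi\|$ and

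$$
\|Sx+\langle a,x\rangle\xi\|=\|\widetilde Sx+\langle a,x\rangle v\|\quad\text{for all }x.
$$

The case $a=0$ is trivial, so by scaling we assume $\|a\|=1$. The rule $Sx\mapsto\widetilde Sx$ defines an isometry $U$ from $F=S(a^\perp)$ onto $\widetilde F=\widetilde S(a^\perp)$. Let $P$ be the orthogonal projection onto $F$, and let $Q=I-P$. The two maps give the same inner products, and $\dim\widetilde F<\ell$. Hence

$$
\widetilde Sa=UPSa+\|QSa\|\,e
$$

for some unit vector $e\perp\widetilde F$. Take

$$
v=UP\xi+\big(\|Q(Sa+\xi)\|-\|QSa\|\big)e.
$$

The triangle inequality gives $\|v\|\le\|\xi\|$. Moreover, $\widetilde Sa+v=UP(Sa+\xi)+\|Q(Sa+\xi)\|e$, and neither map has changed on $a^\perp$. This gives the required equality of norms.

*2. Finitely many values.* Suppose $r,\xi,\lambda$ are constant on the cells of a finite partition. List the cells in decreasing order of $r$. Starting from $S=\widetilde S=0$, apply step 1 to each cell in turn, with $a$ equal to $\lambda$ times the probability of the cell. We obtain a random vector $v$ with $\|v\|\le\|\xi\|$ that satisfies the Gram identities in place of $\eta$.

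*3. The general case.* Choose simple functions with $r_n\uparrow r$, $\xi_n\to\xi$ almost surely, $\|\xi_n\|\le\|\xi\|$, and $\lambda^{(n)}\to\lambda$ in $L^1$. Let $v_n$ be given by step 2. A subsequence converges weakly in $L^2$ to some $v$ with $\|v\|\le\|\xi\|$. Since the $v_n$ are uniformly bounded, this convergence also holds against $L^1$ functions.

For each $t$, we have $\lambda^{(n)}\mathbf 1_{\{r_n>t\}}\to\lambda\mathbf 1_{\{r>t\}}$ in $L^1$. The Gram identities therefore pass to $v$. Finally, let $\eta=\pm\|\xi\|v/\|v\|$, with a random sign chosen so that the conditional mean of $\eta$ given $\Omega$ is $v$. Where $v=0$, use a fixed direction and a fair sign. ∎

### 2.2. The construction

Let $V\subset H$ be a finite-dimensional subspace with orthogonal projection $P_V$, and put $\xi=u-P_Vu$. Given $\eta\in\mathbb R^\ell$ with $\|\eta\|=\|\xi\|$, set

$$
Z=r(P_Vu+\eta)\in V\oplus\mathbb R^\ell,\qquad
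z(\tau)=\mathbb E[c_\tau\xi],\qquad \tilde z(\tau)=\mathbb E[c_\tau\eta]. \tag{3}
$$

Then $\|Z\|=r$, $m_X=P_Vm_X+z$, and $m_Z=P_Vm_X+\tilde z$. Suppose that

$$
\mathbb E[r\xi]=0,\qquad \mathbb E[r\eta]=0,\qquad
\|\tilde z(\tau)\|=\|z(\tau)\|\quad(\tau>0). \tag{4}
$$

Then $\mathbb EZ=\mathbb EX\in V$ and (2) holds, so $Z$ is a realization. By (1),

$$
\Delta_Z(\tau)^2-\Delta_X(\tau)^2
=2c_\tau\big(\langle\xi,z(\tau)\rangle-\langle\eta,\tilde z(\tau)\rangle\big). \tag{5}
$$

**Theorem 2.2 (Prescribed thresholds).** *For every $X\in L^1(\Omega;H)$ and $\tau_1,\dots,\tau_n>0$, there is a realization $Z\in\mathbb R^{n+3}$, on an extension of $\Omega$, with $\Delta_Z(\tau_j)=\Delta_X(\tau_j)$ almost surely for all $j$.*

*Proof.* Let $V$ be the span of $\mathbb EX,m_X(\tau_1),\dots,m_X(\tau_n)$. Apply Lemma 2.1 with $\lambda=(1,r)$ to obtain $\eta\in\mathbb R^2$. Since $\mathbb E[r\xi]=0$, the Gram identity for $t<0$ gives $\mathbb E[r\eta]=0$. Consequently,

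$$
z(\tau)=-\mathbb E[(r-\tau)\xi;\,r>\tau],\qquad
\tilde z(\tau)=-\mathbb E[(r-\tau)\eta;\,r>\tau],
$$

and the Gram identity for $t=\tau$ gives (4). At $\tau_j$ we have $z=0$, hence $\tilde z=0$, and (5) completes the proof. ∎

## 3. Sharpness of the dimension $n+3$

We build distributions from pieces with four atoms. Bias and energy will determine the shape of each piece. A further measure of dispersion will then force different pieces into independent directions.

### 3.1. Rigid blocks

Consider a triple $(A_1,A_2,A_3)$ of one of two types:

- a *line* triple $(e,-e,0)$, where $\|e\|=1$;
- a *tetrahedral* triple of orthonormal vectors $(g_1,g_2,g_3)$.

Put

$$
w_0=-A_1,\quad w_1=2A_1-A_2,\quad w_2=2A_2-A_1-A_3,\quad w_3=A_3-A_2.
$$

These vectors sum to zero. The number $\omega=\sum_i\|w_i\|$ equals $8$ for a line triple and $1+\sqrt5+\sqrt6+\sqrt2<8$ for a tetrahedral triple.

The *block* with base $a>0$, step $h>0$ and mass $\mu>0$ places mass $\mu\|w_i\|/\omega$ at $(a+ih)w_i/\|w_i\|$, for $i=0,1,2,3$. Its contribution to $m_X(\tau)$ is

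$$
\frac\mu\omega\sum_{i=0}^3\min\{a+ih,\tau\}\,w_i.
$$

With $y=\mu h/\omega$, this is a polygonal path. It equals $0$ for $\tau\le a$, passes through $yA_i$ at $\tau=a+ih$, and stays at $yA_3$ for $\tau\ge a+3h$. In particular, a line block has mean zero and contributes nothing outside its interval $[a,a+3h]$.

**Lemma 3.1 (Rigidity).** *Let $X$ be bounded, and let its law be a finite or countable sum of blocks, at most one of them tetrahedral. Suppose that the interval of each block has a neighborhood meeting no other block interval. Then the law of every realization $Z$ is a sum of blocks with the same types, bases, steps and masses.*

*Proof.* Fix a block. On each side of its interval, $m_X$ is locally constant and equals $0$ or $\mathbb EX$. By (2), $m_Z$ equals the corresponding point $0$ or $\mathbb EZ$ there. It follows, again from (2), that the distances from $m_Z(\tau)$ to $m_Z(a)$ and to $m_Z(a+3h)$ are the same as for $X$, for every $\tau$.

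This determines five of the six distances between the points $m_Z(a+ih)$. Since the norms have the same distribution, $m_Z$ is affine between consecutive radii. The remaining distance, between $m_Z(a+h)$ and $m_Z(a+2h)$, follows from the parallelogram law and the distance of their midpoint from $m_Z(a)$.

Thus $m_Z(a+ih)-m_Z(a)=y\widetilde A_i$ for a triple of the same type. Let $\tilde w_i$ be its associated vectors and $\tilde u=Z/\|Z\|$. Between radii, $m_Z'(\tau)=\mathbb E[\tilde u;\|Z\|>\tau]$. Computing the changes in slope gives

$$
\mathbb E[\tilde u;\,\|Z\|=a+ih]=\mu\tilde w_i/\omega.
$$

The norm of this vector equals the probability of the event. Hence $\tilde u=\tilde w_i/\|\tilde w_i\|$ almost surely on it. ∎

### 3.2. The exact dimension

**Theorem 3.2 (Exact dimension).** *Let $\psi\colon[0,\infty)\to\mathbb R$ be continuous and not of the form $\alpha+\beta t^2$. Then*

$$
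\boxed{d_\psi(n)=n+3\qquad(n\ge0).}
$$

*Moreover, there is a bounded centered random vector in $\ell^2$ none of whose finite-dimensional realizations has the same $\psi$-energy at all thresholds.*

*Proof.* The upper bound is Theorem 2.2. We prove the two negative statements together, allowing $n=\infty$.

Form $X$ from $n$ line blocks with directions $e_j$. If $n$ is finite, add a tetrahedral block, numbered $n+1$. Take all the vectors $e_j,g_i$ orthonormal, and fix positive masses $\mu_j$ with sum one. The bases $a_j$ and steps $h_j$ are chosen below. For the line blocks, put

$$
\tau_j=a_j+h_j,\qquad y_j=\mu_jh_j/8.
$$

Let $Z$ be a realization with the same $\psi$-energy at every $\tau_j$, and write $\tilde u=Z/\|Z\|$. By Lemma 3.1, it consists of line blocks with some directions $f_j$ and, for finite $n$, a tetrahedral block with vectors $\tilde g_1,\tilde g_2,\tilde g_3$.

Put $\varphi(s)=\psi(\sqrt s)$. Let $\mathcal N$ be the set of $s>0$ with no neighborhood on which $\varphi$ is affine. This set is nonempty and closed in $(0,\infty)$.

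*Case 1: $\mathcal N$ has no isolated point.* Then $\mathcal N$ is uncountable, so it contains a bounded strictly increasing sequence. Hence there are disjoint compact intervals $J_1<J_2<\cdots$ in a bounded part of $(0,\infty)$, on none of which $\varphi$ is affine.

For each $j$ there are an interior point $s_j\in J_j$, a sign $\sigma_j$ and an affine function $\Lambda_j$ such that

$$
\varphi(s_j)=\Lambda_j(s_j),\qquad
\sigma_j(\varphi-\Lambda_j)>0\quad\text{on }J_j\setminus\{s_j\}. \tag{6}
$$

To see this, subtract from $\varphi$ its chord on $J_j$, and choose the sign so that the resulting function $g$ is negative somewhere. For small $\delta>0$, the function $g(s)-\delta s^2$ has its minimum at an interior point $s_j$. Strict convexity of $s^2$ then gives (6).

Set $\tau_j=(s_j-y_j^2)^{1/2}$ and $a_j=\tau_j-h_j$. Choose $h_j$ so small that $a_j>0$ and $[a_j^2,(a_j+3h_j)^2]$ lies in the interior of $J_j$. Place the tetrahedral block to the right of all the others. Then $m_X(\tau_j)=y_je_j$ and $m_Z(\tau_j)=y_jf_j$.

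We show by induction that $f_j$ is orthogonal to every block of $Z$ with a larger index. By the induction hypothesis, the earlier blocks are orthogonal to $f_j$. By (1), blocks $1,\dots,j$ therefore contribute equally to the two $\psi$-energies at $\tau_j$.

On the later blocks, $\Delta_X(\tau_j)^2=s_j$. On the corresponding event $D$ for $Z$,

$$
\Delta_Z(\tau_j)^2=s_j-2\tau_jy_j\langle\tilde u,f_j\rangle\in J_j,
\qquad \mathbb E[\tilde u;D]=0.
$$

Equality of the $\psi$-energies now gives $\mathbb E[(\varphi-\Lambda_j)(\Delta_Z(\tau_j)^2);D]=0$. By (6), $\langle\tilde u,f_j\rangle=0$ on $D$. Thus all the $f_j,\tilde g_i$ are orthonormal, which proves both statements in this case.

*Case 2: $\mathcal N$ has an isolated point $t_0^2$, with $t_0>0$.* Near this point,

$$
\varphi(s)=\Lambda(s)+\kappa(t_0^2-s)_+, \tag{7}
$$

where $\Lambda$ is affine and $\kappa\ne0$. Fix $\delta>0$ and take $a_j=t_0+h_j$. Choose the steps successively so small that $5h_1<t_0$, formula (7) holds when $|\sqrt s-t_0|\le5h_1$, and

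$$
h_{j+1}<h_j/4,\qquad \frac{y_j}{2t_0}+\frac{5h_{j+1}}{y_j}\le\delta.
$$

Blocks with larger indices now have smaller radii. We have $m_X(\tau_j)=\mathbb EX+y_je_j$ and $m_Z(\tau_j)=\mathbb EZ+y_jf_j$, with $\|\mathbb EX\|=\|\mathbb EZ\|<h_{j+1}$. For both vectors, all squared deviations at $\tau_j$ lie in the range of (7).

We claim that $\Delta_X(\tau_j)>t_0$ almost surely. A clipped atom of block $i$ lies in the span of that block and has length at least $t_0+\min\{h_i,2h_j\}$. The projection of $m_X(\tau_j)$ onto this span is zero unless $i=j$ or $i=n+1$. In those two cases its length is less than $h_i\le h_j$. This proves the claim.

The energies and $\psi$-energies agree, so (7) forces $\Delta_Z(\tau_j)\ge t_0$ almost surely. For an atom of $Z$ in a block with index greater than $j$, it follows that

$$
\|t_0\tilde u-y_jf_j\|\ge t_0-5h_{j+1}.
$$

Squaring gives $\langle\tilde u,f_j\rangle\le\delta$. The four vectors $\tilde w_i$ of that block sum to zero and have total length at most $8$. Hence $|\langle\tilde w_i,f_j\rangle|\le8\delta$. Since

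$$
\widetilde A_1=-\tilde w_0,\qquad \widetilde A_2=-2\tilde w_0-\tilde w_1,\qquad \widetilde A_3=\widetilde A_2+\tilde w_3,
$$

all off-diagonal entries of the Gram matrix of the unit vectors $f_j,\tilde g_i$ have absolute value at most $32\delta$.

For finite $n$, take $\delta=1/(64(n+3))$. The Gram matrix is then strictly diagonally dominant and has rank $n+3$. For $n=\infty$, take $\delta=1/64$. The $f_j$ are then infinitely many unit vectors at mutual distances at least one, which is impossible in finite dimension. ∎

*Remark.* For $\psi(t)=t^q$ with $q>0$, $q\ne2$, every $s_j>0$ satisfies (6). The lower bound then holds for any $n$ distinct thresholds. The argument of Case 2 also applies to each tail probability $\mathbb P(\Delta_X(\tau)>t_0)$ with $t_0>0$.

## 4. The sharp rate of approximation

We now study the moment $M_q$ at all thresholds in a given dimension. We first construct a realization with error $O(d^{-5})$ and then show that the exponent cannot be improved.

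### 4.1. The upper bound

**Theorem 4.1 (Approximation at all thresholds).** *Let $q\ge4$, $1\le p\le2$, $d\ge3$ and $X\in L^p(\Omega;H)$. There is a realization $Z\in\mathbb R^d$ such that*

$$
|M_q(Z,\tau)-M_q(X,\tau)|\lesssim d^{-5}\,\tau^{q-p}\,\mathbb E\|X\|^p
\qquad\text{for all }\tau>0.
$$

*Proof.* We may assume $\mathbb E r^p=1$. For an integer $K\ge2$, we construct a realization in dimension $O(K)$ with error $O(K^{-5}\tau^{q-p})$. This proves the theorem for large $d$. For bounded $d$, use any realization in $\mathbb R^3$ and the bound $M_q\le2^q\mathbb E c_\tau^q\le2^q\tau^{q-p}$.

*1. Partition of the radii.* Put $L=\lceil5\log_2K\rceil$. For $-L\le i<L$, let

$$
k_i=\lceil K2^{-|i|p/5}\rceil,\qquad \pi_i=\mathbb P(r>2^i).
$$

Place $O(k_i)$ knots in the window $[2^i,2^{i+1}]$, including its endpoints. Using a uniform grid and quantiles of $r$, we arrange that every open interval $I$ between consecutive knots satisfies

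$$
|I|\le2^i/k_i,\qquad \mathbb P(r\in I)\le\pi_i/k_i.
$$

The *cells* are these intervals, the individual knots, and the intervals $(0,2^{-L})$ and $(2^L,\infty)$. Since $\sum_ik_i\lesssim K$, there are $O(K)$ cells. For a cell $J$, write $\mathbf 1_J=\mathbf 1_{\{r\in J\}}$.

We use construction (3), with a space $V$ containing $\mathbb E[u\mathbf 1_J]$ and $\mathbb E[ru\mathbf 1_J]$ for every cell. Attach to each cell at most six weights that vanish when $r\notin J$ and include $\mathbf 1_J$ and $r\mathbf 1_J$. Lemma 2.1 gives a vector $\eta_J$. Place these vectors in mutually orthogonal copies of $\mathbb R^6$, and put $\eta=\sum_J\mathbf 1_J\eta_J$.

We have $\mathbb E[\xi\mathbf 1_J]=\mathbb E[r\xi\mathbf 1_J]=0$, and by the lemma the same holds for $\eta$. If $\tau\in J$, then on each other cell $c_\tau$ coincides with $r$ or with $\tau$. Hence

$$
z(\tau)=-\mathbb E[(r-\tau)_+\xi\mathbf 1_J],\qquad
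\tilde z(\tau)=-\mathbb E[(r-\tau)_+\eta\mathbf 1_J]. \tag{8}
$$

These vectors have equal norms, so $Z$ is a realization.

In steps 2–5 we specify the remaining weights and add $O(k_i)$ vectors to $V$ for window $i$. We then prove

$$
|M_q(Z,\tau)-M_q(X,\tau)|\lesssim2^{iq}\pi_i^2k_i^{-5},
\qquad 2^i\le\tau\le2^{i+1}. \tag{9}
$$

These choices do not depend on $V$, and the proof works for any $V$ containing the specified vectors. The windows can therefore be treated separately, and the total dimension is $O(K)$.

*2. Linearization in one window.* Rescale $X$ so that the window is $[1,2]$, and write $k=k_i$, $\pi=\pi_i$. At a knot, (8) and (5) show that there is no error. Fix an interval $I=(s,t)$ and $\tau\in I$. Then

$$
c_\tau=c_t+(\tau-t)\mathbf 1_{\{r\ge t\}}-(r-\tau)_+\mathbf 1_I,
\qquad m_X(\tau)=m_X(t)+(\tau-t)b+\nu,
$$

where $b=\mathbb E[u;r\ge t]$ and $\nu=-\mathbb E[(r-\tau)_+u\mathbf 1_I]$. In particular,

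$$
\|b\|\le\pi,\qquad \|\tilde z\|=\|z\|\le\|\nu\|\le\pi k^{-2}. \tag{10}
$$

Put $x_\tau=C_\tau(X)-m_X(\tau)$ and $f(x)=\|x\|^{q-2}$. On the window, $\|x_\tau\|\le4$, and $x_\tau$ is $2$-Lipschitz in $\tau$. Since $q\ge4$, both $f$ and $s\mapsto s^{q/2}$ have bounded second derivatives on bounded sets. By (5),

$$
M_q(Z,\tau)-M_q(X,\tau)
=q\,\mathbb E\big[c_\tau f(x_\tau)(\langle\xi,z\rangle-\langle\eta,\tilde z\rangle)\big]
+O\big(\mathbb E\langle\xi,z\rangle^2+\mathbb E\langle\eta,\tilde z\rangle^2\big). \tag{11}
$$

Add to $V$ the span $V_0$ of $k$ leading eigenvectors of $\mathbb E[u\otimes u]$ (all of them if there are fewer). This operator has trace at most one, so

$$
\mathbb E\langle u,v\rangle^2\le\|v\|^2/k\qquad(v\perp V_0). \tag{12}
$$

We have $z\perp V$ and $\langle\xi,z\rangle=\langle u,z\rangle$. Also, $\langle\eta,\tilde z\rangle=0$ unless $r\in I$. Thus the remainder in (11) is $O(\pi^2k^{-5})$. We split the main term according to whether $r\in I$.

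*3. Radii inside $I$.* Here $c_\tau=r-(r-\tau)_+$ and $x_\tau=x_t-(\tau-t)b-(r-\tau)_+u-\nu$. Taylor's formula gives

$$
c_\tau f(x_\tau)=\Gamma_0+(\tau-t)\Gamma_1+(r-\tau)_+\Gamma_2+O(k^{-2}),
$$

where

$$
\Gamma_0=rf(x_t),\qquad \Gamma_1=-r\langle\nabla f(x_t),b\rangle,\qquad
\Gamma_2=-f(x_t)-r\langle\nabla f(x_t),u\rangle.
$$

These variables are bounded on $\{r\in I\}$ and do not depend on $\tau$. Take the weights of $I$ to be

$$
\mathbf 1_I\,(1,\ r,\ \Gamma_0,\ \Gamma_1,\ \Gamma_2,\ r\Gamma_2),
$$

and add $\mathbb E[\Gamma_0u\mathbf 1_I]$ and $\mathbb E[\Gamma_1u\mathbf 1_I]$ to $V$.

The terms with $\Gamma_0$ and $\Gamma_1$ then vanish for $\xi$, and by Lemma 2.1 also for $\eta$. The terms with $\Gamma_2$ cancel, because (8) and the Gram identity at $\tau$ give

$$
\big\langle\mathbb E[(r-\tau)_+\Gamma_2\xi\mathbf 1_I],z\big\rangle
=\big\langle\mathbb E[(r-\tau)_+\Gamma_2\eta\mathbf 1_I],\tilde z\big\rangle.
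$$

What remains is $O(k^{-2})\,\mathbb P(r\in I)\,\|z\|=O(\pi^2k^{-5})$.

*4. Radii outside $I$.* We must bound $\mathbb E[c_\tau f(x_\tau)\langle u,z\rangle;r\notin I]$. On this event,

$$
x_\tau=x_t+y,\qquad y=(\tau-t)\big(\mathbf 1_{\{r\ge t\}}u-b\big)-\nu.
$$

Put $\delta=2(\mathbf 1_{\{r\ge t\}}+\pi)/k$. Then $\|y\|,\|z\|\le\delta\le4$ and $\mathbb E\delta^3\lesssim\pi k^{-3}$.

For $\|x\|\le4$ and $\|y\|\le\delta\le4$, we have

$$
(\|x\|+\delta)\,\big|f(x+y)-f(x)-Df(x)y-\tfrac12D^2f(x)(y,y)\big|\lesssim\delta^3. \tag{13}
$$

Indeed, if $\|x\|>2\delta$, the third derivative along the segment is $O(\|x\|^{q-5})$, so the left side is $O(\delta^3\|x\|^{q-4})$. Otherwise, each term inside the absolute value is $O(\delta^{q-2})$, so the left side is $O(\delta^{q-1})$.

Since $z$ is the component of $m_X(\tau)$ orthogonal to $V$,

$$
|c_\tau\langle u,z\rangle|=\big|\langle x_\tau,z\rangle+\|z\|^2\big|\le(\|x_t\|+2\delta)\|z\|.
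$$

By (13), replacing $f(x_\tau)$ with its quadratic Taylor polynomial at $x_t$ therefore costs $O(\|z\|\mathbb E\delta^3)=O(\pi^2k^{-5})$.

For $r\notin I$, the factor $c_\tau$ is affine in $\tau$. Its product with the Taylor polynomial has the form

$$
\sum_{j=0}^3(\tau-t)^j\Theta_j-\langle G_t,\nu\rangle+O(\|\nu\|/k),
\qquad G_t=c_t\nabla f(x_t),
$$

where the $\Theta_j$ are bounded and do not depend on $\tau$. Add the four vectors $\mathbb E[\Theta_ju;r\notin I]$ to $V$. The sum then contributes zero.

Define an operator on $H$ by $T_tv=\mathbb E[\langle u,v\rangle G_t]$. Since $G_t$ is bounded and $\mathbb P(r\in I)\le1/k$, (10) gives

$$
\mathbb E[c_\tau f(x_\tau)\langle u,z\rangle;r\notin I]
=-\langle T_tz,\nu\rangle+O(\pi^2k^{-5}).
$$

To prove (9), it remains to arrange that $\|T_tv\|\lesssim\|v\|/k$ for all $v\perp V$ and all knots $t$ of the window.

*5. One subspace for all knots.* Let $P$ project onto $V_0^\perp$. For $G\in L^2(\Omega;H)$, the operator $v\mapsto\mathbb E[\langle u,Pv\rangle G]$ has squared Hilbert–Schmidt norm at most $\mathbb E\|G\|^2/k$. Indeed, the map $v\mapsto\langle u,Pv\rangle\in L^2$ has norm at most $k^{-1/2}$ by (12), and the map $\zeta\mapsto\mathbb E[\zeta G]$ has squared Hilbert–Schmidt norm $\mathbb E\|G\|^2$.

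List the knots as $1=t_0<\dots<t_N=2$, and put

$$
R_0=T_{t_0}P,\qquad R_j=\frac{(T_{t_j}-T_{t_{j-1}})P}{\sqrt{t_j-t_{j-1}}},
\qquad Q=\sum_{j=0}^NR_j^*R_j.
$$

The vector $G_t$ is uniformly bounded and uniformly Lipschitz in $t$. Hence $\operatorname{tr}Q\lesssim1/k$. Add $k$ leading eigenvectors of $Q$ to $V$. For $v\perp V$, telescoping and the Cauchy–Schwarz inequality give

$$
\|T_{t_j}v\|^2\le2\langle Qv,v\rangle\le\frac{2\operatorname{tr}Q}{k}\|v\|^2\lesssim k^{-2}\|v\|^2.
$$

This proves (9).

*6. All thresholds.* By Markov's inequality, $\pi_i\le\min\{1,2^{-ip}\}$. The right side of (9) is thus at most $K^{-5}2^{i(q-p)}$, as required.

For $\tau\le2^{-L}$, both moments are at most $(2\tau)^q\lesssim K^{-5}\tau^{q-p}$.

For $\tau\ge2^L$, (8) gives $\|\tilde z\|=\|z\|\le\mathbb E(r-\tau)_+\le\tau^{1-p}$. Also, $\mathbb Ec_\tau\le1$. By (5) and the mean value theorem, the error is

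$$
O(\tau^{q-2}\tau^{1-p})=O(K^{-5}\tau^{q-p}).\qquad∎
$$

### 4.2. Sharpness of the exponent

Let $X_n$ consist of $n$ line blocks with orthonormal directions, masses $1/n$, steps $1/(3n)$ and bases $1+(j-1)/n$. It is centered, has $4n$ atoms, and satisfies $1\le\|X_n\|\le2$. In the next theorem, $Z$ need not be a realization.

**Theorem 4.2 (Lower bound with approximate constraints).** *Let $q\ge1$, $q\ne2$, and $d\ge1$. Suppose that an integrable $Z\in\mathbb R^d$ satisfies*

$$
|B_Z(\tau)-B_{X_n}(\tau)|\le n^{-5},\qquad
|M_2(Z,\tau)-M_2(X_n,\tau)|\le n^{-5}\qquad(0<\tau\le2),
$$

$$
|M_q(Z,\tau)-M_q(X_n,\tau)|\le n^{-5}\qquad(1\le\tau\le2).
$$

*Then $d\gtrsim n$.*

*Proof.* We may assume that $n$ is large. Put $X=X_n$ and $\varepsilon=n^{-5}$. In this proof, $r,u,c_\tau,m$ refer to $Z$.

*1. Consequences of bias and energy.* The path $m_X$ vanishes on $(0,1]$ and at the endpoints of every block interval. With $y=1/(24n^2)$,

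$$
\|m_X\|\le y,\qquad \int_1^2\|m_X(\tau)\|^2\,d\tau=y^2/3.
$$

Letting $\tau\downarrow0$ in the bias condition gives $\|\mathbb EZ\|\le\varepsilon$. Write $S_Y(\tau)=\mathbb E\min\{\|Y\|,\tau\}^2$. The bias condition and (1) then give

$$
\big|\|m\|-\|m_X\|\big|\le2\varepsilon,\qquad |S_Z-S_X|\lesssim\varepsilon
\qquad\text{on }(0,2]. \tag{14}
$$

In particular, $\|m\|\lesssim n^{-2}$. Since $S_X(1)=1$, we also have $\mathbb P(r<1/2)\lesssim\varepsilon$.

*2. The information in the $q$th moment.* We prove that

$$
\int_1^2\mathbb E[\langle u,m(\tau)\rangle^2;\,r\ge1]\,d\tau\lesssim n^{-5}. \tag{15}
$$

Let $\sigma$ be the sign of $q-2$. Choose $\varphi\in C^3[0,9]$ with $\varphi(s)=s^{q/2}$ on $[1/16,9]$ and $\sigma\varphi''>0$ on $[0,9]$. For $\tau\in[1,2]$, we have $\Delta_Z\le3$, and $\Delta_Z\ge1/4$ when $r\ge1/2$. Hence $M_q(Z,\tau)=\mathbb E\varphi(\Delta_Z^2)+O(\varepsilon)$.

Put $F(\rho)=\rho\varphi'(\rho^2)$. Expanding $\varphi(\Delta_Z^2)$ around $c_\tau^2$ by means of (1), and using $\|m\|^3\lesssim\varepsilon$, we obtain

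$$
\begin{aligned}
M_q(Z,\tau)={}&\mathbb E\varphi(c_\tau^2)+\|m\|^2\,\mathbb E\varphi'(c_\tau^2)
-2\langle\mathbb E[F(c_\tau)u],m\rangle\\
&+2\,\mathbb E[c_\tau^2\varphi''(c_\tau^2)\langle u,m\rangle^2]+O(\varepsilon).
\end{aligned} \tag{16}
$$

The same expansion holds for $X$. For $g\in C^2[0,T]$ and $x\ge0$, integration by parts gives

$$
g(\min\{x,T\})=g(0)+g'(T)\min\{x,T\}-\int_0^Tg''(s)\min\{x,s\}\,ds.
$$

First take $x=r^2$, $T=\tau^2$ and $g=\varphi$ or $\varphi'$. By (14), the first two terms of (16) agree for $Z$ and $X$ up to $O(\varepsilon)$.

Next take $x=r$, $T=\tau$ and $g=F$. This gives

$$
\mathbb E[F(c_\tau)u]=F'(\tau)m(\tau)-\int_0^\tau F''(s)m(s)\,ds.
$$

The resulting terms $F'(\tau)\|m\|^2$ again agree up to $O(\varepsilon)$, and the integral over $(0,1)$ is $O(\varepsilon)$. On $[1,2]$ we have $F''(s)=\gamma s^{q-3}$, where $\gamma=q(q-1)(q-2)/2$. Define

$$
N(\tau)=\int_1^\tau s^{q-3}m(s)\,ds,\qquad
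U_Z(\tau)=\gamma\langle N,m\rangle+\mathbb E[c_\tau^2\varphi''(c_\tau^2)\langle u,m\rangle^2],
$$

and define $U_X$ in the same way. The hypothesis on $M_q$ now gives $U_Z=U_X+O(\varepsilon)$.

The directions of the blocks of $X$ are orthogonal, so only the block containing $\tau$ contributes to $U_X(\tau)$. Its mass and the length of its interval are both $1/n$. Therefore $|U_X|\lesssim y^2/n$, and so $|U_Z|\lesssim n^{-5}$.

Multiply $U_Z$ by $\sigma\tau^{q-3}$ and integrate over $[1,2]$. The first term becomes $\sigma\gamma\|N(2)\|^2/2$, which is nonnegative because $q\ge1$. The second is at least a positive constant times the left side of (15). This proves (15).

*3. Comparison of two matrices.* Let $[\alpha,\beta]$ be one of the $n$ block intervals. For $\tau\in[\alpha,\beta]$, put

$$
\chi_\tau=c_\tau-\frac{(\beta-\tau)c_\alpha+(\tau-\alpha)c_\beta}{\beta-\alpha}.
$$

This variable vanishes unless $\alpha<r<\beta$. In that case,

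$$
0\le\chi_\tau=\frac{(\min\{r,\tau\}-\alpha)(\beta-\max\{r,\tau\})}{\beta-\alpha}\le\frac1n.
$$

Replacing $r,\tau,\alpha,\beta$ by their squares can only increase this expression, since $\alpha\ge1$. After this replacement, its expectation is $S_Z(\tau)$ minus a convex combination of $S_Z(\alpha)$ and $S_Z(\beta)$. For $X$, the corresponding variable is $O(1/n)$ and is supported on an event of probability at most $1/n$. By (14), it follows that $\mathbb E\chi_\tau\lesssim n^{-2}$.

Let $m^\circ(\tau)=\mathbb E[\chi_\tau u]$. Since $\|m(\alpha)\|,\|m(\beta)\|\le2\varepsilon$, we have $\|m^\circ-m\|\le2\varepsilon$. For $v\in\mathbb R^d$, the Cauchy–Schwarz inequality gives

$$
\langle m^\circ(\tau),v\rangle^2
\le\mathbb E[\chi_\tau]\,\mathbb E[\chi_\tau\langle u,v\rangle^2]
\lesssim n^{-3}\,\mathbb E[\langle u,v\rangle^2;\,\alpha<r<\beta].
$$

Integrate over $[\alpha,\beta]$ and sum over the blocks. The positive semidefinite $d\times d$ matrices

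$$
A=\int_1^2m^\circ\otimes m^\circ\,d\tau,\qquad \Sigma=\mathbb E[u\otimes u;\,r\ge1]
$$

then satisfy $A\preceq Cn^{-4}\Sigma$, with $C$ depending only on $q$.

*4. The dimension.* Step 1 gives $\operatorname{tr}A\gtrsim n^{-4}$, and (15) gives $\operatorname{tr}(A\Sigma)\lesssim n^{-5}$. Consequently,

$$
n^{-8}\lesssim(\operatorname{tr}A)^2\le d\operatorname{tr}(A^2)
\lesssim d\,n^{-4}\operatorname{tr}(A\Sigma)\lesssim d\,n^{-9}.
$$

Hence $d\gtrsim n$. ∎

**Corollary 4.3 (Exact order).** *Let $1\le p\le2$ and $d\ge3$. For $q\ge1$, $q\ne2$, we have $\mathcal E_{p,q}(d)\gtrsim d^{-5}$. For $q\ge4$, we have $\mathcal E_{p,q}(d)\asymp d^{-5}$.*

*Proof.* Take $n=Cd$ with a sufficiently large integer $C=C(q)$. By Theorem 4.2, every realization of $X_n$ in $\mathbb R^d$ has error greater than $n^{-5}$ at some $\tau\in[1,2]$. There the normalizing factor is at most $2^{q+2}$. The upper bound is Theorem 4.1. ∎

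*Comment and intuition.* A block of mass $1/n$ on an interval of length $1/n$ moves the clipped mean by about $n^{-2}$. The $q$th moment detects the squared inner products of this displacement with the other blocks. When $n$ is much larger than $d$, the average squared cosine between $n$ directions in $\mathbb R^d$ is at least of order $1/d$. The resulting error is $n^{-4}/d$, which is of order $d^{-5}$ when $n$ is a multiple of $d$.

## 5. Related work and motivation

The closest earlier result is Litvinov's three-dimensional realization theorem [1, Theorem 4.5]. The description of the clipped mean by a polygonal path, the placement of each new vertex without enlarging the change in slope, and the recovery of a law from opposite atoms all come from its proof. Lemma 2.1 is a weighted, coupled version of that argument. That paper treats only the second central moment and proves no lower bound on the dimension. We know of no earlier counterpart of Theorems 3.2, 4.1 or 4.2.

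Similar reductions are known for other quadratic data. Kallenberg and Sztencel [2] reproduce the norm and quadratic variation of a Hilbert-space local martingale in the plane. Belk and Connelly [3] and Laurent and Varvitsiotis [4] study the dimension needed to realize distances or inner products prescribed on a graph.

Projecting onto a subspace while retaining the length of the residual is the method of Sohler and Woodruff [5] for sums of powers of distances from a fixed point set. Construction (3) uses the same idea. In our problem both the points and their center move with the threshold, and the bias and energy must remain exact.

The inequality $(\operatorname{tr}A)^2\le d\operatorname{tr}(A^2)$ is the one behind Welch's bound [6]. Sao [7, Proposition B.1] gives another moment obstruction to dimension reduction: matching the mean and variance of the squared distance between two independent isotropic Gaussian points requires at least half the original dimension. For the distance to the mean, a single threshold never requires more than four dimensions, by Theorem 2.2. The growth in dimension found here comes from varying the threshold.

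## 6. Verification and use of AI

This paper was written by an AI language model. Its proofs use no computer calculations and have not been checked in a proof assistant.

## 7. Conclusion

For every continuous $\psi$ other than $\alpha+\beta t^2$, each threshold at which a realization must preserve the $\psi$-energy costs exactly one further dimension in the worst case. For central moments of order $q\ge4$, the best normalized error at all thresholds in dimension $d$ has order $d^{-5}$.

These results have limitations. They concern Hilbert spaces and the usual radial clipping operator. We determined the order of the approximation error but not its best constant, and the approximating vector may depend on $p$ and $q$. For $1\le q<4$, $q\ne2$, we proved only the lower bound, and the exact rate remains open.
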